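\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\def\1{\bm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{c_{\mathcal{H}}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{Minimax-Optimal Regret for Reward Modeling\\ with Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

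\begin{abstract}
We determine the minimax regret of non-parametric reward modeling from $N$ pairwise comparisons among $K$ actions. For $\beta$-H\"older rewards on $[0,1]^d$ and margin parameter $\alpha$, Luo, Ge, Han and Shen obtained the rate $N^{-\beta/[(d+2\beta)(3-2\alpha)]}$, up to logarithms, with deep neural networks. We construct a deep ReLU estimator, with the same order of depth, whose regret is of order
\[
\Big(\frac{\log K}{\kappa_\Lambda N}\Big)^{\frac{\beta}{(2-\alpha)\beta+(1-\alpha)d}}
+\Big(\frac{\log(1/\delta)}{\kappa_\Lambda N}\Big)^{\frac1{2-\alpha}}
\]
with probability $1-\delta$, apart from explicit lower-order terms. Here $\kappa_\Lambda$ bounds the spectral gap of the comparison graph from below. A lower bound matches both terms up to a constant that is free of $N$, $K$, $\kappa_\Lambda$ and $\delta$. The state distribution is arbitrary, and the estimator knows neither $\alpha$ nor the graph. On an individual graph, the factor $\log K/\kappa_\Lambda$ improves to the cover time of the random walk.
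\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement Learning from Human Feedback (RLHF) fits a reward model to pairwise comparisons and then favors the actions that the model scores highly \citep{christiano2017,ouyang2022}. Human labels are expensive, so it matters how the regret of the resulting decisions depends on the number of comparisons, on the pairs that are compared, and on how clear the preferences are.

Guarantees for linear rewards were given by \citet{zhu2023}. \citet{luo2025} treated H\"older rewards and deep neural networks (DNNs), and measured the clarity of preferences by a margin parameter $\alpha\in(0,1)$. At a fixed confidence level, their main result (Theorem 3.9 there) bounds the regret of the deep maximum likelihood estimator by a multiple of
\begin{equation}\label{eq:old}
\Big(\frac{\sqrt K(\log N)^2}{\kappa_\Lambda}\,N^{-\frac{\beta}{d+2\beta}}\Big)^{\frac1{3-2\alpha}} .
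\end{equation}
They give no lower bound. Their proof passes through the $L^2$ error of the reward. Even the optimal $L^2$ rate, combined with the comparison inequality of \citet{audibert2007}, would raise the exponent of $1/N$ only to $2\beta/[(d+2\beta)(2-\alpha)]$.

With two actions and binary outcomes the problem is classification, for which \citet{audibert2007} found the optimal exponent $\beta/[(2-\alpha)\beta+(1-\alpha)d]$. Their estimator, and its deep counterparts \citep{kim2021,zhang2025optimal}, use the fact that every label compares the two competing decisions. This fails for many actions. The two best actions at a state may never be compared, and their difference must then be assembled along the comparison graph through a nonlinear link. All $K$ rewards must also be accurate at the same states, although the state distribution may be very uneven.

We resolve these difficulties and obtain the optimal order of the regret. Our contributions are as follows.
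\begin{itemize}
\item {\bf Optimal Regret of a DNN Estimator.} We attain the exponent $\beta/[(2-\alpha)\beta+(1-\alpha)d]$ on every connected comparison graph, adaptively in $\alpha$ and with no factor $\log N$. This is always more than twice the exponent in \eqref{eq:old}, and at least three times it when $d\ge\beta$. For $d=10$, $\beta=2$ and $\alpha=1/2$, the rate improves from $N^{-1/14}$ to $N^{-1/4}$, whereas the $L^2$ argument stops at $N^{-4/21}$.

\item {\bf Sharp Cost of Many Actions.} In \eqref{eq:old} the sample size is in effect divided by $(\sqrt K/\kappa_\Lambda)^{2+d/\beta}$. In our leading term it is divided by the cover time of the graph, which is $\mathcal O(\log K/\kappa_\Lambda)$.

\item {\bf Matching Lower Bounds.} Under the spectral gap condition, no estimator improves the dependence on $N$, $K$, $\kappa_\Lambda$ or $\delta$ by more than a constant, once $N$ exceeds a polynomial in $1/\kappa_\Lambda$ and $\log(1/\delta)$. We also give lower bounds for each fixed graph.
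\end{itemize}

Section \ref{sec:model} sets up the model and reduces the regret to a tail bound on the reward error. Section \ref{sec:main} constructs the estimator and states the upper and lower bounds. Sections \ref{sec:related} and \ref{sec:conclusion} discuss earlier work and remaining questions. All proofs are in the Appendix.

\section{Pairwise Comparison, Margin Condition and Comparison Graph}\label{sec:model}

The state space is $[0,1]^d$ and the action set is $\cA=\{1,\dots,K\}$, with $K\ge2$. We view a reward function as a map $s\mapsto r(s)=(r(s,a))_{a\in\cA}\in\mathbb R^K$. For a pair $e=(a_1,a_0)$ of distinct actions, let $b_e\in\mathbb R^K$ be the vector with $b_e^\top v=v_{a_1}-v_{a_0}$.

We observe $N\ge3$ independent copies $(s^i,e^i,y^i)$ of a triple $(s,e,y)$. The state $s$ has law $\rho_s$. The pair $e$ is drawn with probability $w_e$, independently of $s$. Given both, the outcome $y$ has density $g(\cdot,b_e^\top r^*(s))$, where $g$ is a known comparison function and $r^*$ is the true reward. Both $\rho_s$ and the design $w$ are unknown. If $\pi_r(s)$ maximizes $r(s,\cdot)$, the regret of $r$ is
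\[
\cE(r)=\int\Big\{\max_{a}r^*(s,a)-r^*(s,\pi_r(s))\Big\}\,d\rho_s .
\]

\citet{luo2025} allow $w$ to depend on $s$ in their model, but they impose coverage on pooled counts, and their proof uses the same pair frequencies at every state. Pooled coverage alone is not enough, since an action might be compared on only half of the state space. We treat state-dependent designs separately in Theorem \ref{thm:dependent}.

\begin{assumption}[Margin Condition]\label{as:margin}
Let $\Delta(s)$ be the difference between the two largest entries of $r^*(s)$. For some $\alpha\in[0,1)$ and $c_\Delta\ge1$, with $\gamma=\alpha/(1-\alpha)$,
\[
\rho_s\{\Delta\le t\}\le c_\Delta t^{\gamma}\qquad\text{for all }t>0 .
\]
\end{assumption}

\citet[Lemma 2.4]{luo2025} derive this inequality from their condition on the winning probability of the best action. When ties have probability zero, the two conditions are equivalent up to the constant, by Lemma \ref{lem:link}. For $\alpha=0$ the assumption is void.

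The design defines a weighted graph on $\cA$, which we assume to be connected. Its Laplacian and effective resistances are
\[
\Lambda=\sum_e w_eb_eb_e^\top,\qquad R_{aa'}=b_{(a,a')}^\top\Lambda^+b_{(a,a')},\qquad R=\max_{a\ne a'}R_{aa'},
\]
where $\Lambda^+$ is the pseudo-inverse. Consider the random walk that moves from $a$ to $a'\neq a$ with probability proportional to $-\Lambda_{aa'}$. Its \emph{cover time} $\Gamma$ is the expected number of steps needed to visit every action, from the worst starting point. We also use a version of the lower bound of \citet{matthews1988},
\[
M=\max_{A\subseteq\cA,\ |A|\ge2}\ \log|A|\cdot\min_{a\ne a'\in A}R_{aa'} .
\]
The following relations are known \citep{kahn2000,ding2012}.

\begin{lemma}\label{lem:graph}
We have $K-1\le R\le2/\lambda_2(\Lambda)$ and, with universal constants,
\[
R\lesssim M\lesssim\Gamma\lesssim\min\big\{R\log K,\ M(\log\log 8K)^2\big\}.
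\]
\end{lemma}

\begin{example}[Complete graph and star]\label{ex:complete}
With equal weights, all resistances are of order $K$. Hence $M\asymp\Gamma\asymp K\log K$.
\end{example}

\begin{example}[Path and cycle]\label{ex:path}
With equal weights, $R\asymp M\asymp\Gamma\asymp K^2$. The spectral gap is pessimistic here, since $1/\lambda_2(\Lambda)\asymp K^3$.
\end{example}

\subsection{From Error Tails to Regret}

Throughout, we write
\[
p=2+\frac d\beta,\qquad \vartheta(z)=\frac{1+\gamma}{z+\gamma}=\frac1{\alpha+(1-\alpha)z}.
\]
The function $\vartheta$ is strictly decreasing, with $\vartheta(2)=1/(2-\alpha)$ and $\vartheta(p)=\beta/[(2-\alpha)\beta+(1-\alpha)d]$. The next result is a weak-type form of the comparison inequality in \citet[Lemma 5.2]{audibert2007}.

\begin{theorem}[Regret from a Tail Bound]\label{thm:tail-regret}
Let Assumption \ref{as:margin} hold. Suppose that, for finitely many $A_k>0$ and $p_k>1$,
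\[
\rho_s\{\|r(s)-r^*(s)\|_\infty>t\}\le\sum_kA_kt^{-p_k}\qquad\text{for all }t>0 .
\]
Then $\cE(r)\le C\max_kA_k^{\vartheta(p_k)}$, where $C$ depends only on $\alpha$, $c_\Delta$ and the list $(p_k)$.
\end{theorem}

An $L^2$ bound supplies at best the tail $N^{-2/p}t^{-2}$. We will obtain the tail $N^{-1}t^{-p}$. The two agree at the typical error $t=N^{-1/p}$, but the second is smaller at the larger errors that cause regret when preferences are clear. This leads to our main result.

\begin{theorem}[Informal, Minimax Regret of Deep Reward Modeling]
There is a ReLU network estimator $\hat r$, of constant width per action and depth $\mathcal O(N^{d/(2d+4\beta)}\log N)$, such that with probability at least $1-\delta$,
\[
\cE(\hat r)\lesssim\Big(\frac{\Gamma}{N}\Big)^{\vartheta(p)}+\Big(\frac{R\log(1/\delta)}{N}\Big)^{\vartheta(2)}+\text{lower-order terms}.
\]
Over designs with $\lambda_2(\Lambda)\ge\kappa_\Lambda$, this gives the minimax regret up to a constant.
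\end{theorem}

\section{Optimal Guarantee for Deep Reward Modeling}\label{sec:main}

We work with the comparison functions of \citet{luo2025}, which include the Bradley--Terry and Thurstonian models and the usual models with ties.

\begin{assumption}[Comparison Function]\label{as:g}
For each $u\in\mathbb R$, $g(\cdot,u)$ is a positive density or mass function on a symmetric set $\Omega\subseteq\mathbb R$. It satisfies $g(y,u)=g(-y,-u)$ and $\partial_u^2\log g<0$, and it decreases in $u$ when $y<0$. Over $y\in\Omega$ and $|u|\le2\cH$,
\[
\kappa_1:=\sup|\partial_u\log g(y,u)|<\infty,\qquad \kappa_2:=\inf|\partial_u^2\log g(y,u)|>0 .
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{as:holder}
Each $r^*(\cdot,a)$ lies in the H\"older class $\mathcal H^\beta([0,1]^d,\cH)$ defined in Appendix \ref{app:notation}, and $\sum_ar^*(s,a)=0$ for all $s$.
\end{assumption}

No density is required of $\rho_s$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d,\beta,\cH,g,\alpha,c_\Delta$. In particular, they do not depend on $N$, $K$, $w$, $\rho_s$ or $\delta$. The tuning constants $c_0,c_1\in(0,1)$ and $C_0,C_1$ are fixed in the proofs and depend only on $d,\beta,\cH,g$.

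Let $\Pi$ subtract from a vector the mean of its entries. For $\epsilon\in(0,1]$, let $\cF(\epsilon)$ consist of the maps $\Pi(f_1,\dots,f_K)^\top$, where each $f_a$ is a fully connected ReLU network with output clipped to $[-\cH,\cH]$, and with width and depth
\[
W=114\lceil\beta\rceil^23^dd^{\lceil\beta\rceil},\qquad D(\epsilon)=\big\lceil C_0\epsilon^{-d/(2\beta)}\log(2/\epsilon)\big\rceil .
\]
We take the parameters to be rational, so that the class is countable.

\subsection{Estimation with Deep Neural Networks}

\paragraph*{A filtered likelihood.}
Our pilot estimator is a likelihood version of the disagreement-based regression of \citet{amortila2024}. Write $u_r=b_e^\top r(s)$, and let $P_n$ be the average over $n$ observations. For $\sigma\in(0,1]$, put $\omega_\sigma(u)=\min\{1,(|u|/\sigma-1)_+\}$ and
\[
T_\sigma(r,r')=P_n\Big[\omega_\sigma(u_{r'}-u_r)\log\frac{g(y,u_{r'})}{g(y,u_r)}\Big].
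\]
The \emph{filtered estimator at level $\sigma$} minimizes $\sup_{r'}T_\sigma(r,r')$ to within $1/n$, where $r$ and $r'$ range over $\cF(c_0\sigma)$. Without $\omega_\sigma$ this is maximum likelihood. The filter stops the fit from accepting a large error on a small set in exchange for small gains elsewhere.

\begin{proposition}[Pilot Error Bound]\label{prop:pilot}
Let Assumptions \ref{as:g} and \ref{as:holder} hold, and let $z\ge1$. For any joint law of $(s,e)$, the filtered estimator $\tilde r$ satisfies, with probability at least $1-\ee^{-z}$,
\[
\E_{s,e}\big(|u_{\tilde r}-u_{r^*}|-3\sigma\big)_+^2\le\frac Cn\Big\{K\sigma^{2-p}\log^4(2n/\sigma)+z\Big\}.
\]
\end{proposition}

\paragraph*{Smoothing weights.}
The pilot alone loses logarithms of $N$ and powers of $K$. To remove them, we train a second network on debiased and locally averaged labels. The averaging uses the same weights for all actions, so that the poorly served states are shared among the actions.

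Let $q$ be the number of monomials of degree less than $\beta$ in $d$ variables. Given finitely many states $s^i$, represent each by its vector of these monomials. Among the vectors, choose a basis of their span that has maximal volume, and call it layer $1$. Remove it and repeat, to obtain layers $2,3,\dots$. If $i$ lies in layer $\ell_i$, expand its vector in each of the layers $1,\dots,\ell_i$, and let $(H_{ik})_k$ be the average of these $\ell_i$ coefficient vectors. The construction combines barycentric spanners \citep{awerbuch2008} with the peeling argument of \citet{varadarajan2012}.

\begin{lemma}\label{lem:weights}
Each layer has at most $q$ members. Moreover, $\sum_k|H_{ik}|\le q$, $|H_{ik}|\le1/\ell_i$, and $\sum_kH_{ik}f(s^k)=f(s^i)$ for every polynomial $f$ of degree less than $\beta$.
\end{lemma}

\paragraph*{The estimator.}
Split the data into three parts of size $n=\lfloor N/3\rfloor$. From the first part, compute $\hat\Lambda=P_n[b_eb_e^\top]$ and its maximal resistance $\hat R$. If this graph is disconnected, return $\hat r=0$. Let $m(u)$ be the mean of $\sgn(y)$ under $g(\cdot,u)$. Put $\tau_j=2^{-j}$ and $J=\lceil p^{-1}\log_2N\rceil$. For $j=0,\dots,J$, carry out the following steps with $\tau=\tau_j$.
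\begin{enumerate}
\item On the second part, compute the filtered estimator $\tilde r$ at level $\sigma=c_1\tau^{1/2}\hat R^{-1/4}$.
\item On the third part, with $\tilde u^i=b_{e^i}^\top\tilde r(s^i)$, form the pseudo-rewards
\[
V_i=\tilde r(s^i)+\hat\Lambda^+b_{e^i}\,\frac{\sgn(y^i)-m(\tilde u^i)}{m'(\tilde u^i)}\in\mathbb R^K .
\]
\item Partition $[0,1]^d$ into $\lceil C_1\tau^{-1/\beta}\rceil^d$ equal cubes. Compute the weights $H_{ik}$ within each cube, and set $\bar V_i=\sum_kH_{ik}V_k$.
\item Let $r_j\in\cF(\tau/4)$ minimize the number of $i$ with $\|r(s^i)-\bar V_i\|_\infty>\tau/2$.
\end{enumerate}
Finally, join these networks by residual connections. With $[\,\cdot\,]_t$ denoting entrywise clipping to $[-t,t]$, define
\begin{equation}\label{eq:cascade}
\hat r_0=r_0,\qquad \hat r_j=\hat r_{j-1}+[\,r_j-\hat r_{j-1}\,]_{3\tau_j},\qquad \hat r=\hat r_J .
\end{equation}
As in the method of \citet{lepski1991}, a finer fit is trusted only as far as it agrees with the coarser ones. Clipping is a ReLU operation and the depths $D(\tau_j/4)$ grow geometrically. Hence $\hat r$ is a ReLU network of width $\mathcal O(K)$ and depth $\mathcal O(N^{d/(2d+4\beta)}\log N)$, which is the order of depth used by \citet{luo2025}. It does not depend on $\alpha$, $c_\Delta$ or $\delta$.

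For $\delta\in(0,1/3]$, write $x=\log(1/\delta)$ and
\[
\Psi(t)=\frac1N\Big\{\frac{\Gamma}{t^p}+\frac{Rx}{t^2}+\frac{R^p(\log N)^{p+3}}{t^{p/2}}+\frac{R^{3/2}x(\log N)^2}{t^{3/2}}\Big\}.
\]

\begin{proposition}[Label Error Bound]\label{prop:labels}
Under Assumptions \ref{as:g} and \ref{as:holder}, the following holds with probability at least $1-3\delta/4$. For every $j\le J$, the fraction of indices $i$ with $\|\bar V_i-r^*(s^i)\|_\infty>\tau_j/4$ is at most $C\Psi(\tau_j)$.
\end{proposition}

The pilot error enters the labels only through its square. This is why its logarithms and powers of $R$ come with $t^{-p/2}$ rather than $t^{-p}$.

\begin{theorem}[Tail of the Estimation Error]\label{thm:tail}
Under Assumptions \ref{as:g} and \ref{as:holder}, with probability at least $1-\delta$,
\[
\rho_s\{\|\hat r(s)-r^*(s)\|_\infty>t\}\le C\Psi(t)\qquad\text{for all }t>0 .
\]
\end{theorem}

Applying Theorem \ref{thm:tail-regret} to the four terms of $\Psi$ gives the main theorem.

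\begin{theorem}[Regret Bound]\label{thm:main}
Under Assumptions \ref{as:margin}, \ref{as:g} and \ref{as:holder}, with probability at least $1-\delta$,
\[
\cE(\hat r)\le C\bigg\{\Big(\frac\Gamma N\Big)^{\frac{\beta}{(2-\alpha)\beta+(1-\alpha)d}}+\Big(\frac{R\log(1/\delta)}N\Big)^{\frac1{2-\alpha}}+\mathrm{Rem}\bigg\},
\]
where
\[
\mathrm{Rem}=\Big(\frac{R^p(\log N)^{p+3}}N\Big)^{\vartheta(p/2)}+\Big(\frac{R^{3/2}x(\log N)^2}N\Big)^{\vartheta(3/2)} .
\]
There is a constant $C_2$ such that $\mathrm{Rem}$ can be omitted when $N\ge(2R)^{C_2}$ and $x\le\sqrt N$.
\end{theorem}

If the pairs depend on the state in an unknown way, the filtered estimators by themselves keep the optimal exponent.

\begin{theorem}[State-dependent Designs]\label{thm:dependent}
Let Assumptions \ref{as:margin}, \ref{as:g} and \ref{as:holder} hold, and let $e$ have conditional law $w_e(s)$. Suppose that, for every $s$, the graph of $w(s)$ is connected with maximal resistance at most a known $\bar R$. Define $\hat r$ by \eqref{eq:cascade}, where $r_j$ is now the filtered estimator at level $\tau_j/(4\sqrt{\bar R})$ on the whole sample. Then, with probability at least $1-\delta$,
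\[
\cE(\hat r)\le C\Big\{\big(K\bar R^{p/2}(\log N)^4/N\big)^{\vartheta(p)}+\big(\bar Rx/N\big)^{\vartheta(2)}\Big\}.
\]
\end{theorem}

\subsection{Minimax Lower Bounds}

Fix any $g$ that satisfies Assumption \ref{as:g}. Let $\cP(w)$ be the set of models with design $w$ that satisfy Assumptions \ref{as:margin} and \ref{as:holder}. Let $\cP_N(w)$ be the larger set in which the margin inequality is required only for $t\ge(\Gamma/N)^{1/(p+\gamma)}$. The proof of Theorem \ref{thm:main} uses no smaller $t$, so that theorem holds on $\cP_N(w)$. The two sets coincide when $\alpha=0$. The minimax regret of a set $\cP$ is
\[
\cE^*_{N,\delta}(\cP)=\inf\Big\{u:\ \text{some estimator $\hat r$ has }\sup_{\cP}\mathbb P(\cE(\hat r)>u)\le\delta\Big\},
\]
where all estimators are allowed, whether or not they are networks.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $c_\Delta$ exceed a constant that depends only on $d,\beta,\cH,\alpha$. There are constants $c,\delta_0>0$ such that the following hold for every connected design $w$ and every $\delta\le\delta_0$.

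(i) For all $N$,
\[
\cE^*_{N,\delta}(\cP(w))\ge c\min\big\{1,\ (M/N)^{\vartheta(p)}+(Rx/N)^{\vartheta(2)}\big\}.
\]

(ii) For all $N$ beyond a threshold that may depend on $w$, the same bound holds for $\cP_N(w)$ with $\Gamma$ in place of $M$.
\end{theorem}

Some lower bound on $c_\Delta$ is needed for $\cP(w)$ to be nonempty. The state distributions in the proof are absolutely continuous, as \citet{luo2025} require.

For large $N$, Theorem \ref{thm:main} is therefore sharp up to a constant over $\cP_N(w)$, on every graph. Over $\cP(w)$ it is sharp up to a constant if $\alpha=0$, or if $M\asymp\Gamma$ as in Examples \ref{ex:complete} and \ref{ex:path}. In the remaining cases the bounds differ by at most a factor of order $(\log\log8K)^2$ in sample size. Under the spectral gap condition no such factor remains. Note that $\lambda_2(\Lambda)\le2/(K-1)$ for every design, because $\tr\Lambda=2$.

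\begin{corollary}[Minimax Regret under Data Coverage]\label{cor:minimax}
Let $K\ge3$ and $0<\kappa_\Lambda\le2/(K-1)$, and let $c_\Delta$ be as in Theorem \ref{thm:lower}. Let $\cP$ be the union of the sets $\cP(w)$ with $\lambda_2(\Lambda)\ge\kappa_\Lambda$. If $N\ge(4/\kappa_\Lambda)^{C_2}$ and $\ee^{-\sqrt N}\le\delta\le\delta_0$, then
\[
\cE^*_{N,\delta}(\cP)\asymp\Big(\frac{\log K}{\kappa_\Lambda N}\Big)^{\frac{\beta}{(2-\alpha)\beta+(1-\alpha)d}}+\Big(\frac{\log(1/\delta)}{\kappa_\Lambda N}\Big)^{\frac1{2-\alpha}},
\]
and the network \eqref{eq:cascade} attains this order.
\end{corollary}

\section{Related Works}\label{sec:related}

\paragraph*{Reward Modeling from Pairwise Comparisons}
The model and the question are those of \citet{luo2025}. Estimation rates for deep Bradley--Terry models also appear in \citet{sun2025} and \citet{zhang2025fisher}. One-step corrections through a graph Laplacian were developed for inference by \citet{li2025} and \citet{zhang2025fisher}, and \citet{roy2026} use them to learn policies from actively collected comparisons. Step 2 is a correction of this kind. We use it to estimate the whole reward vector, locally in the state. Without states, the roles of the spectral gap and of resistances were established by \citet{shah2016} and \citet{hendrickx2019}.

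\paragraph*{Margin Conditions}
For $K=2$, the exponent $\vartheta(p)$ and its optimality are due to \citet{audibert2007}, and our lower bounds arrange the states as theirs do. Deep classifiers trained with the hinge loss reach this exponent up to logarithms \citep{kim2021,zhang2025optimal}. Relative to these results, we add arbitrary comparison graphs, the sharp joint dependence on $K$, $\kappa_\Lambda$ and $\delta$, and a single network that serves every $\alpha$ without logarithmic loss.

\paragraph*{Networks and Graphs}
We rely on the approximation theorem of \citet{jiao2023} and the capacity bound of \citet{bartlett2019}. The cover time enters through the theorem of \citet{ding2012}, which identifies it with a chaining functional of the resistance metric.

\section{Conclusion}\label{sec:conclusion}

We found the minimax regret of H\"older reward modeling under margin and spectral gap conditions, and attained it with a deep ReLU network. The upper bound also suggests a rule for collecting data, namely to choose comparisons whose graph has a small cover time.

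Our estimator is not the plain maximum likelihood estimator, and we make no optimality claim for the latter. Like it, ours requires global optimization over a network class. Unlike \citet{luo2025}, we do not track how the constants depend on $d$, and uniform approximation costs a factor $3^d$ in width. It remains to find the exact regret when $N$ is small relative to the graph, and the sharp dependence on the graph for unknown state-dependent designs.

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Notation and Auxiliary Results}\label{app:notation}

\paragraph*{Notation.}
We write $P$ for the expectation over one observation. A vector is \emph{centered} if its entries sum to zero, in which case $\|v\|_\infty\le\max_{a,a'}|v_a-v_{a'}|$. With $k=\lceil\beta\rceil-1$, the class $\mathcal H^\beta([0,1]^d,\cH)$ consists of the functions whose partial derivatives of order at most $k$ are bounded by $\cH$, and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $\cH$.

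\paragraph*{Networks.}
By \citet[Corollary 3.1]{jiao2023}, for each integer $k\ge1$, every function in this class is uniformly within $Ck^{-2\beta/d}$ of a ReLU network of width $W$ and depth $21\lceil\beta\rceil^2k\lceil\log_28k\rceil+2d$. For $C_0$ large enough, it follows that
\begin{equation}\label{eq:approx}
\text{some }\bar r\in\cF(\epsilon)\text{ satisfies }\sup_s\|\bar r(s)-r^*(s)\|_\infty\le\epsilon .
\end{equation}
ReLU networks with $S$ parameters and depth $D$ have pseudo-dimension $\mathcal O(SD\log S)$ \citep{bartlett2019}. A class of pseudo-dimension $k$ with values in an interval of length $B$ has, on any $n$ points, a uniform $t$-cover of size at most $(1+nB/t)^k$ \citep[Theorem 12.2]{anthony1999}. Hence, for $L\ge1$ and on any $2n$ states, $\cF(\epsilon)$ has a uniform $1/(nL)$-cover whose log-size is at most a constant times
\[
\mathsf H(\epsilon,L):=K\epsilon^{2-p}\log^3(2/\epsilon)\log(2nL).
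\]

\paragraph*{Graphs.}
Let $\eta\sim N(0,\Lambda^+)$, so that $\E(\eta_a-\eta_{a'})^2=R_{aa'}$. Define
\[
\gamma_2=\inf\max_a\sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal Q_k(a).
\]
The infimum is over nested partitions $\mathcal Q_k$ of $\cA$ with $|\mathcal Q_0|=1$ and $|\mathcal Q_k|\le2^{2^k}$. Here $\mathcal Q_k(a)$ is the cell of $a$, and diameters refer to the metric $\sqrt{R_{aa'}}$. Since the edge weights sum to one, \citet[Theorem 1.9]{ding2012} and the majorizing measure theorem \citep{talagrand2005} give, with universal constants,
\begin{equation}\label{eq:dlp}
\Gamma\asymp\gamma_2^2\asymp\big(\E\max_a\eta_a\big)^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
The first claim follows from $\sum_ew_eb_e^\top\Lambda^+b_e=K-1$ and $\|b_e\|_2^2=2$. Sets of size two give $M\ge R\log2$. By \eqref{eq:dlp}, Sudakov's inequality gives $M\lesssim\Gamma$, and the Gaussian maximal inequality gives $\Gamma\lesssim R\log K$. A $t$-separated set has log-size at most $\min\{\log K,M/t^2\}$, so Dudley's integral is $\mathcal O(\sqrt M\log\log8K)$.
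\end{proof}

\begin{lemma}\label{lem:link}
For $u,u'\in[-2\cH,2\cH]$,
\[
\tfrac12\kappa_2(u-u')^2\le\KL\big(g(\cdot,u),g(\cdot,u')\big)\le\tfrac12\kappa_1^2(u-u')^2 .
\]
On this interval, $c\le m'\le\kappa_1$ and $m'$ is $2\kappa_1^2$-Lipschitz.
\end{lemma}

\begin{proof}
Write $g_u=g(\cdot,u)$ and $\psi_u=\partial_u\log g_u$. Since $|\partial_ug_u|\le Cg_0$, we may differentiate under the integral. Thus $\int\psi_ug_u=0$, $m'(u)=\int\sgn(y)\psi_ug_u$ and $\int|g_u-g_{u'}|\le\kappa_1|u-u'|$. Taylor's formula gives the lower bound on $\KL$. The upper bound is Hoeffding's lemma for $Z=\log(g_{u'}/g_u)$, which has $|Z|\le\kappa_1|u-u'|$ and $\int\ee^Zg_u=1$.

Monotonicity, symmetry and strict concavity give $\sgn(y)\psi_u(y)>0$ for $y\ne0$. Strict concavity also excludes $\Omega=\{0\}$, so $m'>0$. Next,
\[
|m'(u)-m'(u')|\le\int|\psi_u|\,|g_u-g_{u'}|+\int|\psi_u-\psi_{u'}|\,g_{u'} .
\]
The sign of $\psi_u-\psi_{u'}$ does not depend on $y$, so the last integral equals $|\int\psi_u(g_{u'}-g_u)|$. Each term is therefore at most $\kappa_1^2|u-u'|$. Compactness now gives $m'\ge c$.
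\end{proof}

\begin{lemma}\label{lem:uniform}
Let $B,L,z\ge1$. Let $X_r$, $r\in\cF(\epsilon)$, be functions of one observation with $|X_r|\le B$, $PX_r^2\le B\,PX_r$ and $|X_r-X_{r'}|\le L\|r(s)-r'(s)\|_\infty$. With probability at least $1-\ee^{-z}$,
\[
PX_r\le2P_nX_r+C_B\{\mathsf H(\epsilon,L)+z\}/n\qquad\text{for all }r\in\cF(\epsilon).
\]
\end{lemma}

\begin{proof}
We use offset symmetrization \citep{liang2015}. Let $\lambda=1/(6B^2)$, let $Y_r$ stand for either $X_r$ or $-X_r^2$, and put
\[
Z=n\sup_r\{(P-P_n)Y_r-\lambda(P+P_n)Y_r^2\}.
\]
Introduce an independent second sample, marked by primes, and random signs $\varsigma_i$. By Jensen's inequality and symmetry,
\[
\E\ee^{\lambda Z}\le\E\sup_r\exp\sum_i\big\{\lambda\varsigma_i(Y'_{r,i}-Y_{r,i})-\lambda^2(Y_{r,i}'^2+Y_{r,i}^2)\big\}.
\]
For fixed $r$, the expectation over the signs is at most one. Passing to a $1/(nL)$-cover on the $2n$ states changes the exponent by at most $C_B$. By Markov's inequality, with probability at least $1-\ee^{-z}$, both choices of $Y$ satisfy $Z/n\le\xi:=C_B(\mathsf H+z)/n$.

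The choice $Y=-X^2$ gives $P_nX_r^2\le2PX_r^2+2\xi$. The choice $Y=X$ then gives $(P-P_n)X_r\le3\lambda PX_r^2+2\xi\le\frac12PX_r+2\xi$.
\end{proof}

\section{Proof of Theorem \ref{thm:tail-regret}}

Put $E(s)=\|r(s)-r^*(s)\|_\infty$ and $t=\max_kA_k^{1/(p_k+\gamma)}$. The regret at $s$ is at most $2E(s)$, and it vanishes unless $\Delta(s)\le2E(s)$. Integrating the tail bound, we get
\[
\cE(r)\le2t\,\rho_s\{\Delta\le2t\}+2\int_{E>t}E\,d\rho_s\le c_\Delta(2t)^{1+\gamma}+2\sum_k\frac{p_k}{p_k-1}A_kt^{1-p_k}.
\]
Since $A_k\le t^{p_k+\gamma}$, the right side is at most $Ct^{1+\gamma}$. The margin inequality was used only at $2t$. \qed

\section{Proofs of the Upper Bounds}

\subsection{Proof of Proposition \ref{prop:pilot}}

Take $c_0\le1/4$ with $c_0^2\le\kappa_2/(32\kappa_1^2)$, and take $\bar r\in\cF(c_0\sigma)$ from \eqref{eq:approx}. Put
\[
U=u_r-u_{\bar r},\qquad X_r=\omega_\sigma(U)\log\frac{g(y,u_{\bar r})}{g(y,u_r)} .
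\]
If $\omega_\sigma(U)>0$, then $|U|>\sigma$. In that case $|u_{\bar r}-u_{r^*}|\le2c_0|U|$ and $|u_r-u_{r^*}|\ge|U|/2$. The conditional mean of the log-ratio is a difference of two divergences, so Lemma \ref{lem:link} gives
\[
\E[X_r\mid s,e]\ge\omega_\sigma(U)U^2\big(\kappa_2/8-2\kappa_1^2c_0^2\big)\ge\kappa_2\,\omega_\sigma(U)U^2/16 .
\]
Also $X_r^2\le\kappa_1^2\omega_\sigma(U)U^2$. Lemma \ref{lem:uniform} therefore applies with $B=C$ and $L=C/\sigma$. With probability at least $1-\ee^{-z}$, all $r$ satisfy $0\le PX_r\le2P_nX_r+\xi$, where $\xi$ has the order claimed in the proposition.

On this event, $T_\sigma(\bar r,r')=-P_nX_{r'}\le\xi/2$ for every $r'$. By the definition of $\tilde r$, we get $P_nX_{\tilde r}=T_\sigma(\tilde r,\bar r)\le\xi/2+1/n$, and so $PX_{\tilde r}\le2\xi+2/n$. It remains to note that
\[
(|u_r-u_{r^*}|-3\sigma)_+^2\le\omega_\sigma(U)U^2 .
\]
Indeed, $|U|\ge|u_r-u_{r^*}|-\sigma/2$, and $\omega_\sigma(U)=1$ whenever the left side is positive. \qed

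\subsection{Proof of Lemma \ref{lem:weights}}

A layer is linearly independent in $\mathbb R^q$, so it has at most $q$ members. For $\ell\le\ell_i$, the vector of $s^i$ was available when layer $\ell$ was chosen. By Cramer's rule and the maximality of the volume, its coefficients in that layer lie in $[-1,1]$. The layers are disjoint, so averaging the $\ell_i$ expansions gives the remaining claims. \qed

\subsection{Proof of Proposition \ref{prop:labels}}

\paragraph*{The design.}
Let $\epsilon_\Lambda^2=3R\log(4K/\delta)/n$. Suppose first that $\epsilon_\Lambda>1/2$. Since $K\le R+1$, this forces $R^{3/2}x(\log N)^2\ge cN$, and the claim is trivial. We may thus assume $\epsilon_\Lambda\le1/2$, which implies $K,R\le N$.

On the space of centered vectors, the matrices $(\Lambda^+)^{1/2}b_eb_e^\top(\Lambda^+)^{1/2}$ are positive semidefinite, have norm at most $R$, and have mean equal to the identity. By the matrix Chernoff bound \citep[Theorem 1.1]{tropp2012}, the average of $n$ of them differs from the identity by more than $\epsilon_\Lambda$ with probability at most $2K\exp(-n\epsilon_\Lambda^2/(3R))=\delta/2$. We condition on a first part of the data for which
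\[
(1-\epsilon_\Lambda)\Lambda\preceq\hat\Lambda\preceq(1+\epsilon_\Lambda)\Lambda .
\]
Then $\hat R\asymp R$. For $a\ne a'$, the potential $\phi=\hat\Lambda^+b_{(a,a')}$ is harmonic for $\hat\Lambda$ outside $\{a,a'\}$, so it is largest at $a$ and smallest at $a'$. Since $\phi_a-\phi_{a'}=\phi^\top\hat\Lambda\phi\le2R_{aa'}$,
\begin{equation}\label{eq:potential}
\max_e|b_e^\top\phi|\le2R_{aa'},\qquad \sum_ew_e(b_e^\top\phi)^2\le4R_{aa'} .
\end{equation}
Fix $j$, and write $\tau=\tau_j$ and $x_j=x+j+3$. Note that $\sum_j\ee^{-x_j}\le\delta/12$.

\paragraph*{The bias.}
Let $v=r^*(s)-\tilde r(s)$ and $G(s)=\sum_ew_e(|b_e^\top v|-3\sigma)_+^2\le C$. Apply Proposition \ref{prop:pilot} to the second part and Bernstein's inequality to the third. With probability at least $1-2\ee^{-x_j}$,
\begin{equation}\label{eq:G}
\sum_iG(s^i)\le C\{K\sigma^{2-p}(\log N)^4+x_j\},
\end{equation}
where $i$ runs over the third part. We now also condition on the second part and on the states of the third.

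Write $V=\tilde r(s)+\hat\Lambda^+b_e\zeta$, where $\zeta$ is the fraction in Step 2. By Lemma \ref{lem:link}, $|\zeta|\le C$ and $\E[\zeta\mid s,e]=b_e^\top v+\xi_e$ with $|\xi_e|\le C(b_e^\top v)^2$. Because $v$ is centered,
\[
\E[V\mid s]-r^*(s)=\hat\Lambda^+(\Lambda-\hat\Lambda)v+\hat\Lambda^+\sum_ew_eb_e\xi_e .
\]
Take the inner product with $b_{(a,a')}$. By \eqref{eq:potential}, the first term contributes at most
\[
2\epsilon_\Lambda\sqrt R\,(v^\top\Lambda v)^{1/2}\le\sqrt R\,(\epsilon_\Lambda^2+v^\top\Lambda v).
\]
The second contributes at most $C\sum_ew_e|b_e^\top\phi|(b_e^\top v)^2$. In both, we use $u^2\le18\sigma^2+2(|u|-3\sigma)_+^2$. As $\sum_ew_e|b_e^\top\phi|\le2\sqrt R$, $|b_e^\top\phi|\le2R$ and $R\ge1$, we obtain
\[
\|\E[V\mid s]-r^*(s)\|_\infty\le C\sqrt R\,\sigma^2+h(s),\qquad h(s):=C\{\sqrt R\,\epsilon_\Lambda^2+R\,G(s)\}.
\]
Choose $c_1$ so small that $C\sqrt R\,\sigma^2\le\tau/(16q)$. By Taylor's formula and Lemma \ref{lem:weights}, we can choose $C_1$ so large that $\|\sum_kH_{ik}r^*(s^k)-r^*(s^i)\|_\infty\le\tau/16$. Hence
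\begin{equation}\label{eq:decomp}
\|\bar V_i-r^*(s^i)\|_\infty\le\frac\tau8+\sum_k|H_{ik}|h(s^k)+\|Z_i\|_\infty,\qquad Z_i=\sum_kH_{ik}(V_k-\E[V_k\mid s^k]).
\end{equation}

Lemma \ref{lem:weights} also gives the column bound $\sum_i|H_{ik}|\le q(1+\log n)$. By Markov's inequality and \eqref{eq:G}, the number of $i$ for which the middle term of \eqref{eq:decomp} exceeds $\tau/16$ is at most
\begin{equation}\label{eq:biascount}
\frac{C\log N}{\tau}\sum_kh(s^k)\le C\Big\{\frac{R^{3/2}x(\log N)^2}{\tau}+\frac{KR^{(p+2)/4}(\log N)^5}{\tau^{p/2}}\Big\}\le CN\Psi(\tau).
\end{equation}
Here we used $x_j\le Cx\log N$, $\sigma^{2-p}\le C\tau^{1-p/2}R^{(p-2)/4}$, $K\le2R$ and $p>2$.

\paragraph*{The noise at one point.}
Let $\ell=\ell_i$. The summands of $Z_i$ are independent, with $|H_{ik}|\le1/\ell$ and $\sum_kH_{ik}^2\le q/\ell$. By \eqref{eq:potential} and Bernstein's inequality, with probability at least $1-2\ee^{-z}$,
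\begin{equation}\label{eq:increment}
|Z_i(a)-Z_i(a')|\le C\big(\sqrt{zR_{aa'}/\ell}+zR_{aa'}/\ell\big).
\end{equation}
The second term is the square of the first, so one chaining argument controls both. Take partitions that attain $\gamma_2$ within a factor of two, and fix a representative of each cell. Let $a_k$ represent $\mathcal Q_k(a)$. Then $a_0$ does not depend on $a$, and $a_k=a$ for large $k$.

Given $z\ge1$, let $k_0$ be the least integer with $2^{k_0}\ge z$. Join $a_0$ to $a$ by the link $(a_0,a_{k_0})$ at level $k_0$ and the links $(a_{k-1},a_k)$ at levels $k>k_0$. There are at most $2^{2^k}$ links at level $k$, and we apply \eqref{eq:increment} to each with $2^{k+2}$ in place of $z$. The total failure probability is at most $\sum_{k\ge k_0}2\cdot2^{2^k}\ee^{-2^{k+2}}\le\ee^{-z}$.

Along any chain, the square-root terms sum to at most $Y=C\sqrt{(\Gamma+Rz)/\ell}$, by \eqref{eq:dlp}. Their squares sum to at most $Y^2$. Since $Z_i$ is centered, $\|Z_i\|_\infty\le C(Y+Y^2)$ with probability at least $1-\ee^{-z}$. Taking $z$ to be a small multiple of $\ell\tau^2/R$, we find $\ell_*\asymp\Gamma/\tau^2$ and $\ell^*\asymp R/\tau^2$ such that
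\[
\mathbb P(\|Z_i\|_\infty>\tau/16)\le\exp(-\ell_i/\ell^*)\qquad\text{whenever }\ell_i>\ell_* .
\]

\paragraph*{The number of noisy points.}
There are $\nu\le C\tau^{2-p}$ cubes, and each has at most $q\ell_*$ points with $\ell_i\le\ell_*$. Let $B_Q$ count the other points of the cube $Q$ that have $\|Z_i\|_\infty>\tau/16$. For each integer $k\ge1$, Minkowski's inequality gives
\[
(\E B_Q^k)^{1/k}\le q\sum_{\ell\ge1}\exp\{-\ell/(k\ell^*)\}\le qk\ell^* .
\]
Thus $\E\exp\{B_Q/(2\ee q\ell^*)\}\le2$. Different cubes use different observations, so the $B_Q$ are conditionally independent. With probability at least $1-\ee^{-x_j}$, the number of $i$ with $\|Z_i\|_\infty>\tau/16$ is therefore at most
\[
q\ell_*\nu+2\ee q\ell^*(\nu+x_j)\le C(\Gamma\tau^{-p}+Rx\tau^{-2}).
\]
The last step uses $j+3\le C\tau^{2-p}$ and $R\lesssim\Gamma$. Together with \eqref{eq:decomp} and \eqref{eq:biascount}, this proves the claim at level $j$. The total failure probability is at most $\delta/2+3\sum_j\ee^{-x_j}\le3\delta/4$. \qed

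\subsection{Proof of Theorem \ref{thm:tail}}

We always have $\|\hat r(s)-r^*(s)\|_\infty\le3\cH+3$, so the theorem is trivial when $\epsilon_\Lambda>1/2$. Otherwise we work on the event constructed in the previous proof.

Fix $\tau=\tau_j$, and let $n_j\le Cn\Psi(\tau)$ be the number of labels with error above $\tau/4$. The approximant \eqref{eq:approx} in $\cF(\tau/4)$ has objective value at most $n_j$ in Step 4, and hence so does $r_j$. It follows that $\|r_j(s^i)-r^*(s^i)\|_\infty\le3\tau/4$ for all but $2n_j$ indices. Apply Lemma \ref{lem:uniform} to
\[
X_r=\min\big\{1,\ (4\|r(s)-r^*(s)\|_\infty/\tau-3)_+\big\}.
\]
With probability at least $1-\ee^{-x_j}$,
\[
\rho_s\{\|r_j-r^*\|_\infty>\tau\}\le\frac{4n_j}n+\frac Cn\big\{K\tau^{1-p}\log N+x_j\big\},
\]
where we used $\log^3(8/\tau)\le C/\tau$. If $\tau\log N\le1$, then $K\tau^{1-p}\log N\lesssim\Gamma\tau^{-p}$. Otherwise this quantity is at most $2R(\log N)^{p/2}\tau^{-p/2}$. In both cases the right side is at most $C\Psi(\tau)$. With probability at least $1-\delta$, this holds for every $j$.

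Now suppose that $\|r_k(s)-r^*(s)\|_\infty\le\tau_k$ for all $k\le j$. Since $\tau_k+\tau_{k-1}=3\tau_k$, the clipping in \eqref{eq:cascade} is inactive up to step $j$, and $\hat r_j(s)=r_j(s)$. The later steps move each entry by at most $3\tau_j$ in total. Therefore
\begin{equation}\label{eq:union}
\rho_s\{\|\hat r-r^*\|_\infty>4\tau_j\}\le\sum_{k\le j}\rho_s\{\|r_k-r^*\|_\infty>\tau_k\}.
\end{equation}
Each term of $\Psi(\tau_k)$ grows geometrically in $k$, so the sum is at most $C\Psi(\tau_j)$. This proves the theorem for $4\tau_J\le t\le4$. Larger $t$ are covered by the boundedness of the error. For $t<4\tau_J\le4N^{-1/p}$ we have $C\Psi(t)\ge1$. \qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:dependent}}

The bound in Theorem \ref{thm:main} follows from Theorems \ref{thm:tail-regret} and \ref{thm:tail}. Recall that $\vartheta(p/2)>\vartheta(p)$ and $\vartheta(3/2)>\vartheta(2)$. If $N\ge(2R)^{C_2}$ with $C_2\ge2$ large enough, and $N/x\ge\sqrt N$, the two terms of $\mathrm{Rem}$ are at most $CN^{-\vartheta(p)}$ and $C(x/N)^{\vartheta(2)}$. They are absorbed because $\Gamma,R\ge1$.

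For Theorem \ref{thm:dependent} we may assume $\bar R\le N$. Let $v=r^*(s)-r_j(s)$ and $\sigma=\tau_j/(4\sqrt{\bar R})$, and define $G(s)$ as before with the weights $w_e(s)$. By the Cauchy--Schwarz and Minkowski inequalities,
\[
\|v\|_\infty\le\sqrt{\bar R}\Big(\sum_ew_e(s)(b_e^\top v)^2\Big)^{1/2}\le\sqrt{\bar R}\big(3\sigma+\sqrt{G(s)}\big).
\]
So $\|v\|_\infty>\tau_j$ forces $G(s)>\sigma^2$. By Proposition \ref{prop:pilot} with $z=x_j$ and Markov's inequality, these states have mass at most
\[
\frac CN\big\{K\bar R^{p/2}(\log N)^4\tau_j^{-p}+\bar Rx\tau_j^{-2}\big\}.
\]
As above, \eqref{eq:union} turns this into a tail bound for $\hat r$ at all $t>0$. Theorem \ref{thm:tail-regret} completes the proof. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph*{The states.}
Fix a smooth function $\chi$ with values in $[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For a cube $Q$, let $\chi_Q$ be its rescaled copy, and call the image of $[1/4,3/4]^d$ the \emph{core} of $Q$. Let $Q_0=[1/2,1]^d$, and split $[0,1/2]^d$ into $\nu$ equal cubes $Q$. Consider
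\[
r^*(s)=\Delta_0\chi_{Q_0}(s)\,\Pi\1_{\{1\}}+\sum_Q\chi_Q(s)\,\Pi\theta_Q,\qquad\|\theta_Q\|_\infty\le2\tau,
\]
where $\Delta_0\le1$ is a small constant that depends on $d,\beta,\cH$. For $\tau\le c$, Assumption \ref{as:holder} holds with a suitable $\nu\asymp\tau^{2-p}$, and also with $\nu=1$.

Let $\rho_s$ put mass $\mu/\nu$ uniformly on the core of each $Q$, and mass $1-\mu$ uniformly on the core of $Q_0$. We assume $c_\Delta\ge\Delta_0^{-\gamma}$. Then the margin inequality holds at every $t$ with $t^\gamma\ge\mu$. It holds at all $t$ if $\mu=\tau^\gamma/2$ and each $\theta_Q$ has a gap of at least $\tau$ between its two largest entries.

\paragraph*{The actions.}
Let $A\subseteq\cA$ have $|A|\ge2$ and pairwise resistances at least $\varrho$. For $a\in A$, let $\phi^a\in[0,1]^K$ equal one at $a$, vanish on $A\setminus\{a\}$, and be harmonic outside $A$. The vector $\1_A+\phi^a$ equals $2$ at $a$ and is at most $1$ elsewhere. The common term $\1_A$ creates this gap and reveals nothing about $a$.

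The matrix $S=((\phi^a)^\top\Lambda\phi^{a'})_{a,a'\in A}$ is the Schur complement of $\Lambda$ onto $A$. It is a Laplacian with the same resistances on $A$. Hence $\sum_{a<a'}(-S_{aa'})R_{aa'}=\tr(SS^+)=|A|-1$, and
\begin{equation}\label{eq:foster}
\frac1{|A|}\sum_{a\in A}(\phi^a)^\top\Lambda\phi^a=\frac2{|A|}\sum_{a<a'}(-S_{aa'})\le\frac2\varrho .
\end{equation}

\paragraph*{Part (i), first term.}
Choose $A$ and $\varrho$ with $\varrho\log|A|=M$. Take $\tau=c\min\{1,M/N\}^{1/(p+\gamma)}$, $\mu=\tau^\gamma/2$ and $\nu\asymp\tau^{2-p}$. Let $\theta_Q=\tau(\1_A+\phi^{a_Q})$, where the $a_Q$ are independent and uniform on $A$.

Fix $Q$ and condition on the labels of the other cubes. Compare the law of the sample with its law under $\theta_Q=\tau\1_A$. By Lemma \ref{lem:link} and \eqref{eq:foster}, the mutual information between $a_Q$ and the sample is at most
\[
N(\mu/\nu)\kappa_1^2\tau^2/\varrho\le CN\tau^{p+\gamma}/\varrho\le0.4\log|A|,
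\]
provided $c$ is small. By Fano's inequality, guessing $a_Q$ with error probability at most $0.1$ requires information at least $0.9\log|A|-0.33>0.4\log|A|$. So at each state in the core of $Q$, any policy errs with probability at least $0.1$.

The fraction of these cores on which the policy errs thus has mean at least $0.1$. It is therefore at least $1/20$ with probability greater than $1/20$, and then the regret is at least $\tau\mu/20\asymp\min\{1,M/N\}^{\vartheta(p)}$. This holds on average over the prior, and hence for some model.

\paragraph*{Part (i), second term.}
Take $\nu=1$ and $A=\{a,a'\}$ with $R_{aa'}=R$. Let $\tau=c\min\{1,Rx/N\}^{1/(2+\gamma)}$ and $\mu=\tau^\gamma/2$. Since $\phi^a+\phi^{a'}=\1$, \eqref{eq:foster} bounds the divergence between the two resulting sample laws by $CN\mu\tau^2/R\le x/2$.

Consider the test that asks whether the policy selects $a$ on at least half of the core. By the Bretagnolle--Huber inequality, under one of the two models it errs with probability at least $\ee^{-x/2}/4$, which exceeds $\delta$ when $\delta\le1/20$. An error costs regret at least $\tau\mu/2\asymp\min\{1,Rx/N\}^{\vartheta(2)}$. The larger of the two bounds gives (i).

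\paragraph*{Part (ii).}
Only the first term needs a new argument. Put $\mathfrak m=\E\max_a\eta_a\asymp\sqrt\Gamma$ and $I=\int\psi_0^2g_0>0$. Suppose first that we must choose an action with reward vector $\eta$ after seeing $\eta+\eta'/\sqrt I$, where $\eta'$ is an independent copy. The posterior mean has the law of $\sqrt{I/(1+I)}\,\eta$, so the Bayes regret is exactly $c_I\mathfrak m$, with $c_I=1-\sqrt{I/(1+I)}$.

Since $\eta$ is centered and Gaussian, $\E\|\eta\|_\infty^2\le C\mathfrak m^2$. Replace the prior by that of $\theta=\eta\,\1\{\|\eta\|_\infty\le L\mathfrak m\}$. This lowers the Bayes regret by at most $2\E\|\eta\|_\infty^2/(L\mathfrak m)$, which is at most $c_I\mathfrak m/2$ for a large constant $L$.

Let $\mathcal B_k$ be the Bayes regret, measured in $\theta$, after $k$ comparisons generated with the constant reward vector $\theta/\sqrt k$. The score is bounded and continuous, so this model is differentiable in quadratic mean on the centered vectors, with information $I\Lambda$ at zero. Its limit experiment is the Gaussian one above. By Le Cam's third lemma and the representation theorem \citep[Theorems 6.6 and 7.10]{vdv1998}, any sequence of rules has a subsequence whose laws converge, for every $\theta$, to those of a randomized rule in the limit experiment. Bounded convergence gives $\liminf_k\mathcal B_k\ge c_I\mathfrak m/2$.

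Now let $t_N=(\Gamma/N)^{1/(p+\gamma)}$, $\mu=t_N^\gamma/2$, $\tau=C't_N$, $\nu\asymp\tau^{2-p}$ and $k=\lceil2N\mu/\nu\rceil$. Then $k\to\infty$ as $N\to\infty$, and $k\tau^2\asymp C'^p\,\Gamma$. Choose the constant $C'$ so large that $L\mathfrak m/\sqrt k\le\tau$, and let the $\theta_Q$ be independent copies of $\theta/\sqrt k$. For large $N$, all these models lie in $\cP_N(w)$.

By Markov's inequality, a given cube receives at most $k$ observations with probability at least $1/2$. The states, and the observations in other cubes, are independent of $\theta_Q$. The Bayes regret on the cores is therefore at least $\mu\mathcal B_k/(2\sqrt k)\ge c\mu\tau$ for large $N$. The regret on the cores never exceeds $2\mu\tau$, so it is at least $c\mu\tau/2$ with probability at least $c/4$. Since $\mu\tau\asymp(\Gamma/N)^{\vartheta(p)}$, the claim follows with $\delta_0=\min\{1/20,c/5\}$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

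Lemma \ref{lem:graph} gives $R\le2/\kappa_\Lambda$ and $\Gamma\lesssim\log K/\kappa_\Lambda$. The estimator does not use $w$, so Theorem \ref{thm:main} gives the upper bound.

For the lower bound, give each unordered pair the weight $\kappa_\Lambda/K$, and add the remaining mass $1-\kappa_\Lambda(K-1)/2$ to the pair $\{1,2\}$. Then $\lambda_2(\Lambda)\ge\kappa_\Lambda$. Every action $a\ge3$ has $\Lambda_{aa}\le\kappa_\Lambda$, so the Cauchy--Schwarz inequality gives $R_{aa'}\ge1/\Lambda_{aa}\ge1/\kappa_\Lambda$ for all $a'\ne a$. Taking $A=\{2,\dots,K\}$, we get $R\ge1/\kappa_\Lambda$ and $M\ge\log(K-1)/\kappa_\Lambda$. The conditions on $N$ and $\delta$ ensure that $\max\{\log K,x\}\le\kappa_\Lambda N$, and Theorem \ref{thm:lower}(i) completes the proof. \qed

\end{document}
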